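# A SHORT PROOF FOR THE LANDSCAPE OF PLANAR QUADRATIC FEASIBILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system of homogeneous quadratic inequalities can be solved by minimizing a non-convex sum of hinge losses. Bower, Jain, and Balzano showed that in two dimensions this objective has no non-global local minimizer when the constraints have trace 0, are feasible, and are in general position. We prove their theorem in a few lines by observing that the objective is a convex function of the complex square of its argument. The proof needs no lemmas, derivatives, or cases, and it uses neither feasibility nor general position. We also give a short proof of their necessary conditions in arbitrary dimension, without the trace assumption, and show that the planar theorem fails in every higher dimension.

**Index Terms:** Non-Convex Optimization, Quadratic Feasibility, Hidden Convexity

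## 1. INTRODUCTION

In this paper, we revisit the question of when local search can get stuck on a quadratic feasibility problem. Two examples come from preference learning. In *ordinal embedding*, items are placed in Euclidean space so as to respect comparisons of distances. In *collaborative ranking*, users and items are placed so as to respect comparisons of inner products. Each comparison asks that a quadratic form in the unknown coordinates be positive, which leads to the problem

$$
\text{find } x\in\mathbb{R}^n \quad\text{such that}\quad q_i(x):=x^TP_ix>0,\quad i=1,\dots,m, \tag{1}
$$

with real symmetric matrices $P_i$. We call a solution of (1) a *feasible point*. In both examples the $P_i$ have trace 0.

Bower, Jain, and Balzano [1] approach (1) by minimizing

$$
L(x)=\sum_{i=1}^m\max\{0,\,1-q_i(x)\} \tag{2}
$$

over $\mathbb{R}^n$. Konar and Sidiropoulos [2] apply first order methods to a related smoothed objective. The zeros of $L$ are feasible, and large multiples of a feasible point are zeros of $L$. Since $L$ need not be convex, the concern is that it may also have other local minimizers.

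The main theorem of [1] (Theorem 4 there) rules this out for $n=2$ under three hypotheses:

- (a) every $P_i$ has trace 0;
- (b) a feasible point exists;
- (c) no point lies on three of the curves $q_i=1$.

The proof in [1] is the only earlier one that we know of. It first derives necessary conditions which, together with (c), place a non-global local minimizer on exactly one or two of these curves. A Lagrange multiplier lemma handles one curve, a second lemma on the signs of tangential derivatives handles two, and linearly dependent matrices are treated separately.

We replace all of these steps by one substitution. View the plane as $\mathbb{C}$. A trace 0 quadratic form in $x$ is then a real-linear function of $x^2$, so $L$ is a convex function of $x^2$. To descend from $x$, it suffices to move $x^2$ along a straight line toward the square of any better point.

**Our Contributions:**

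- We rederive the necessary conditions of [1, Theorem 1] in every dimension, with no assumption on traces; see Theorem 1.
- We give a short proof of the main theorem of [1] from hypothesis (a) alone; see Theorem 2. This proof is independent of Theorem 1 and can be read on its own.
- We show that (a)–(c) do not suffice when $n\ge3$, so the extension hoped for in [1] requires further hypotheses; see Proposition 3.

**Remark:** The general strategy of transferring local minimizers through a parametrization is not ours. Burer and Monteiro [3] use it for semidefinite programs. Nouiehed and Razaviyayn [4, Observation 1 and Example 4] state it for open maps and illustrate it with squaring on the real line, which is the closest precedent for our argument. Levin, Kileel, and Boumal [5, Theorem 2.3] show that openness is exactly the condition under which the transfer works for all costs. Convexity after a change of variables is known as *hidden convexity* (see [6]), and convexity of the joint range of two quadratic forms goes back to Dines [7]. What we add to this strategy is the observation that complex squaring is the right parametrization for (2). No result from these papers is assumed below.

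## 2. THEORY

### 2.1. Necessary Conditions for Minimizers

The conditions P1 and P2 of [1] can be read off, apart from one equality case, by rescaling the minimizer.

**Theorem 1.** *Let $P_1,\dots,P_m\in\mathbb{R}^{n\times n}$ be symmetric matrices with a feasible point, and let $x$ be a non-global local minimizer of $L$. Put*

$$
V=\{i:q_i(x)<1\},\qquad E=\{i:q_i(x)=1\},\qquad Q=\sum_{i\in V}q_i .
$$

*Then*

P1) $Q(x)<0$,

P2) $Q(x)+|E|\ge0$.

*Consequently $E$ is nonempty.*

*Proof.* We have $q_i(sx)=s^2q_i(x)$. Thus, for $s\ne1$ close to 1, none of the numbers $q_i(sx)$ equals 1. Those below 1 are indexed by $V$ if $s>1$ and by $V\cup E$ if $s<1$. Hence

$$
L(sx)-L(x)=
\begin{cases}
(1-s^2)\,Q(x), & s>1,\\
(1-s^2)\,\bigl(Q(x)+|E|\bigr), & s<1.
\end{cases} \tag{3}
$$

Local minimality of $x$ gives P2 and $Q(x)\le0$.

Suppose $Q(x)=0$, and let $u=sx$ with $s>1$ close to 1. Then $L(u)=L(x)$ by (3), and $u$ lies in an open ball on which $L\ge L(x)$, so $u$ is also a local minimizer. Near $u$ we have $L=|V|-Q$. The quadratic form $Q$ therefore has a local maximum, so it is negative semidefinite. But $V\neq\varnothing$ because $L(x)>0$, so $Q$ is positive at a feasible point. This contradiction proves P1. □

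### 2.2. Two Dimensions

We now prove the main theorem. The statement contains [1, Theorem 4], since it only omits hypotheses (b) and (c).

**Theorem 2.** *If $P_1,\dots,P_m\in\mathbb{R}^{2\times2}$ are symmetric and have trace 0, then all local minimizers of $L$ are global.*

*Proof.* Identify $x=(x_1,x_2)$ with the complex number $x_1+x_2\sqrt{-1}$. Writing $P_i=\left(\begin{smallmatrix}a_i&b_i\\ b_i&-a_i\end{smallmatrix}\right)$, we get

$$
q_i(x)=a_i(x_1^2-x_2^2)+2b_ix_1x_2=a_i\operatorname{Re}(x^2)+b_i\operatorname{Im}(x^2). \tag{4}
$$

So $L(x)=F(x^2)$, where $F(w)=\sum_i\max\{0,\,1-a_i\operatorname{Re}w-b_i\operatorname{Im}w\}$ is convex on $\mathbb{C}$.

Suppose $L(y)<L(x)$. For $0<t\le1$, let $z_t$ be a square root of $(1-t)x^2+ty^2$, with its sign chosen so that $|z_t-x|\le|z_t+x|$. Then

$$
|z_t-x|^2\le|z_t-x|\,|z_t+x|=t\,|y^2-x^2|,
$$

so $z_t\to x$ as $t\to0$. By convexity of $F$,

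$$
L(z_t)\le(1-t)L(x)+tL(y)<L(x).
$$

Hence $x$ is not a local minimizer. □

Convexity is the only property of the hinge loss used here. The same proof therefore applies to $\Phi(q_1(x),\dots,q_m(x))$ for any convex $\Phi:\mathbb{R}^m\to\mathbb{R}$, which covers the logistic and squared hinge losses.

### 2.3. Importance of Assumptions

Theorem 2 assumes that the dimension is two and that the traces vanish. A single example shows that neither assumption can be dropped, even if (b) and (c) are restored.

**Proposition 3.** *For $n\ge3$, consider the trace 0 forms on $\mathbb{R}^n$ given by*

$$
\begin{aligned}
q_1(x)&=x_1^2+2x_1x_2+\tfrac12x_2^2-\tfrac32x_3^2,\\
q_2(x)&=x_1^2-2x_1x_2+\tfrac12x_2^2-\tfrac32x_3^2,\\
q_3(x)&=x_2^2-x_1^2 .
\end{aligned}
$$

*They have a feasible point, and no point satisfies $q_1=q_2=q_3=1$. Nevertheless, the first standard basis vector $e_1$ is a non-global local minimizer of $L$.*

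*Proof.* The forms take the values $2,2,4$ at $2e_2$ and the values $1,1,-1$ at $e_1$. Thus $2e_2$ is feasible, $L(2e_2)=0$, and $L(e_1)=2$. For every $x$,

$$
\begin{aligned}
L(x)&\ge\bigl(1-\min\{q_1(x),q_2(x)\}\bigr)+\bigl(1-q_3(x)\bigr)\\
&=2+2|x_1x_2|-\tfrac32x_2^2+\tfrac32x_3^2 .
\end{aligned}
$$

This is at least 2 on the neighborhood $\{|x_2|<|x_1|\}$ of $e_1$, so $e_1$ is a non-global local minimizer.

Finally, $q_1(x)=q_2(x)$ means $x_1x_2=0$. If also $q_3(x)=1$, then $x_1=0$ and $x_2^2=1$, which gives $q_1(x)\le\frac12$. So the three forms never equal 1 simultaneously. □

Restricting these forms to the plane spanned by $e_1$ and $e_2$ gives an example with $n=2$ and traces $\frac32,\frac32,0$. It satisfies (b) and (c), and $e_1$ remains a non-global local minimizer. The need for the trace assumption was first observed in [1, Section 2.3], through a different, numerical example.

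Proposition 3 concerns general trace 0 matrices. It does not decide what happens for the more structured constraints of ordinal embedding and collaborative ranking.
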